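# Worst-Case Accuracy of the Water-Filling Bounds on the Gaussian Vector Multiple-Access Capacity Region

Claude

*Autonomous unpublished manuscript*

***Abstract*—This correspondence determines the worst-case accuracy of two bounds on the capacity region of a Gaussian vector multiple-access channel with $K$ users and $m$ output dimensions. The gap is the total rate lost, and the worst case of the gap per output dimension is taken over all dimensions, channel matrices, and powers. For the outer bound formed by the sum capacities of all subsets of users, the worst-case gap is $\frac m2(\log\log K-1+o(1))$ nats as $K\to\infty$. For the best inner bound formed by interpolating and time-sharing $L$ input distributions, $2\le L\le 2^K$, it is $\frac m2(\log(K/\log L)+O((\log K)^{2/3}))$. For a single input distribution, it is $\frac m2(\log K-d_K)$, where $d_K\to\infty$ and $d_K=O(\sqrt{\log K})$. The last two estimates come from Szemerédi's regularity lemma and a Behrend-type construction.**

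***Index Terms*—Capacity region, Gaussian channels, multiple-access channels, multiple-antenna systems, polymatroids, Ruzsa–Szemerédi graphs, water-filling.**

## I. Introduction

When several single-antenna users transmit to one receiver over a memoryless Gaussian channel, one input distribution achieves the whole capacity region. The region is a polymatroid, and it is described by one constraint for each subset of users: the total rate of the subset may not exceed its sum capacity. Both properties are lost when the inputs are vectors. The best covariance matrix for a user then depends on which other users are present, so the constraints of different subsets call for different inputs. This correspondence asks how far from true the two properties can become.

The question comes from the work of Yu, Rhee, Boyd, and Cioffi [1]. They showed that iterative water-filling computes the sum capacity, and that one iteration comes within $(K-1)m/2$ nats of it on every channel. In [1, Sec. V], the algorithm is used to enclose the capacity region between two bounds. The outer bound consists of the hyperplanes given by the individual and sum capacities. The inner bound interpolates linearly between a few sets of covariance matrices. The construction is illustrated for two users, where simulations indicate that it is accurate. Both bounds have natural versions for any number of users.

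The capacity region itself is well understood. It was characterized for intersymbol interference channels by Cheng and Verdú [2] and for scalar fading channels by Tse and Hanly [3]. Optimal transmission and numerical methods for the multiple-antenna case are treated in [4], [5], and the convergence rate of iterative water-filling is studied in [6]. Channel-independent bounds on the cost of a fixed input are known for white inputs; see Philosof and Zamir [7]. For instance, it is elementary that white inputs lose at most $\frac m2\log n$ nats if each user has at most $n$ input dimensions. Such a bound grows with the number of antennas, tones, or fading states. The dependence on the number of users alone does not seem to have been determined.

The contribution of this correspondence is to find this dependence. The outer bound turns out to be very accurate: its worst-case gap is $\frac m2(\log\log K-1+o(1))$. The inner bound is much less so. If each user water-fills against the noise and ignores all other users, the gap is at most $\frac m2\log K$. In the worst case, and to first order, this cannot be improved by interpolating and time-sharing among $\exp(K^{o(1)})$ inputs, even if they are chosen for the given channel. With $\exp(K^\alpha)$ inputs, $0<\alpha<1$, the worst-case gap is $(1-\alpha+o(1))\frac m2\log K$. Nevertheless, one well-chosen input always beats $\frac m2\log K$ by an amount per dimension that tends to infinity with $K$. The upper bounds on the gaps hold for arbitrary channel matrices. The lower bounds use diagonal matrices whose size grows with $K$ and whose gains are widely spread.

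Section II defines the gaps and collects the basic inequalities. Section III treats the outer bound, and Section IV treats the inner bound. Section V is devoted to a single input distribution. Conclusions are drawn in Section VI.

Several tools are borrowed from other areas. The matrix quantile in Section III is a Huber-type M-estimator of scatter [8], and the submodularity argument there is the usual one for substitute goods [9]. The list in Section IV is indexed by small fingerprints, as in the Kleitman–Winston method [10], and is analyzed by the double counting of [11]. The hard channels use the convexity idea of Behrend [12]. Section V is a matrix counterpart of the argument of Ruzsa and Szemerédi [13], whose graphs play a comparable role in the sparsification of matchings [14], [15].

## II. Problem Formulation

The channel is $\boldsymbol y=\sum_{i=1}^K H_i\boldsymbol x_i+\boldsymbol z$ with $\boldsymbol y\in\mathbb R^m$. The noise covariance is nonsingular, and it is taken to be $I$ after whitening. User $i$ chooses a covariance matrix $S_i\ge0$ with $\operatorname{tr}S_i\le P_i$. Its received covariance $X_i=H_iS_iH_i^T$ ranges over a compact convex set $\mathcal X_i$ containing $0$. A tuple $X=(X_1,\dots,X_K)$ is called an *input*.

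For $A\subseteq[K]=\{1,\dots,K\}$, put
$$f_X(A)=\frac12\log\Big|I+\sum_{i\in A}X_i\Big|,\qquad C(A)=\max_Xf_X(A)=\frac12\log|T_A^*|,$$
where $T_A^*$ is the maximizing value of $I+\sum_{i\in A}X_i$. Let $\mathcal P(X)$ be the polymatroid of all $R\ge0$ with $\sum_{i\in A}R_i\le f_X(A)$ for every $A$. The capacity region is the convex set $\mathcal C=\bigcup_X\mathcal P(X)$ [1], [2].

The outer bound, and the inner bound generated by a finite list $\mathcal L$ of inputs, are
$$\mathcal O=\Big\{R\ge0:\sum_{i\in A}R_i\le C(A)\ \text{for all }A\Big\},\qquad 
\mathcal I(\mathcal L)=\operatorname{conv}\bigcup_{X\in\operatorname{conv}\mathcal L}\mathcal P(X).$$
For regions $\mathcal A\supseteq\mathcal B$, let $\operatorname{gap}(\mathcal A,\mathcal B)=\max_{R\in\mathcal A}\min_{R'\in\mathcal B}\sum_i|R_i-R_i'|$. The quantities of interest are
$$\Delta_{\rm out}(K)=\sup\frac2m\operatorname{gap}(\mathcal O,\mathcal C),\qquad
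\Delta_{\rm in}(K,L)=\sup\inf_{|\mathcal L|\le L}\frac2m\operatorname{gap}(\mathcal C,\mathcal I(\mathcal L)).$$
The suprema are over all $K$-user channels of all dimensions. The list may depend on the channel.

### A. Reduction to Chains

All of these regions are compact, convex, and closed under decreasing a rate. So $|R_i-R_i'|$ may be replaced by $(R_i-R_i')_+$, and the minimax theorem gives
$$\operatorname{gap}(\mathcal A,\mathcal B)=\max_{\mu\in[0,1]^K}\Big(\max_{R\in\mathcal A}\mu^TR-\max_{R\in\mathcal B}\mu^TR\Big).\tag{1}$$
By homogeneity and relabeling, assume that $1=\mu_1\ge\dots\ge\mu_K\ge\mu_{K+1}=0$. Then $w_k=\mu_k-\mu_{k+1}$ is a probability vector. The maximum of $\mu^TR$ over $\mathcal P(X)$ equals $\sum_kw_kf_X([k])$, and it is attained by successive decoding [3]. The maximum over $\mathcal O$ is at most $\sum_kw_kC([k])$. Thus, to bound $\operatorname{gap}(\mathcal O,\mathcal B)$, it suffices to bound
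$$\sum_kw_k\big(C([k])-f_X([k])\big)\tag{2}$$
for every ordering of the users and every $w$, using some $X$ with $\mathcal P(X)\subseteq\mathcal B$.

### B. Basic Inequalities

Write $\tau=\frac1m\operatorname{tr}$, so that $\tau(\log T)=\frac1m\log|T|$, and write $h_n=\sum_{j\le n}1/j$. For $T,\Gamma>0$, the arithmetic–geometric mean inequality gives
$$\tau(\log T)\le\log\tau(\Gamma T)-\tau(\log\Gamma).\tag{3}$$

For $N>0$, let $\hat X_i(N)$ be the water-filling solution, which maximizes $|N+X|$ over $\mathcal X_i$. Its first-order optimality condition is
$$\tau\big((N+\hat X_i(N))^{-1}Y\big)\le\lambda_i(N):=\tau\big((N+\hat X_i(N))^{-1}\hat X_i(N)\big)\le1,\qquad Y\in\mathcal X_i.\tag{4}$$

Finally, if $N=\operatorname{diag}(b_j)>0$ and $X\ge0$, then
$$\tau\big((N+X)^{-1}X\big)=1-\tau\big((N+X)^{-1}N\big)\le\frac1m\sum_j\frac{X_{jj}}{b_j+X_{jj}},\tag{5}$$
because $(T^{-1})_{jj}\ge1/T_{jj}$ for $T>0$.

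### C. Ranked Channels

The examples below consist of $m$ parallel subchannels, with $P_i=1$. User $i$ has power gain $g_i(x)$ on subchannel $x$. The nonzero gains on each subchannel are distinct members of $\{\rho,\rho^2,\dots\}$, where $\rho>1$. Such a channel is called *ranked*.

Let $s_i(x)$ denote the diagonal entries of $S_i$. Suppose that on each subchannel $x$, the set $A$ has a strongest user $W(x)$ with nonzero gain. Put $\beta(A)=\frac12\sum_x\log g_{W(x)}(x)$. Hadamard's inequality gives
$$f_X(A)\le\beta(A)+\frac12\sum_x\log\big(s_{W(x)}(x)+K/\rho\big).\tag{6}$$
For diagonal $S_i$, the reverse inequality holds when $K/\rho$ is deleted.

## III. Outer Bound

### A. A Matrix Quantile

The following lemma supplies a substitute for the quantiles of a family of matrices that need not commute. It is used again in Section V. Functions of a symmetric matrix act on its eigenvalues.

*Lemma 1:* Let $Q_1,\dots,Q_n>0$, and let $w$ be a probability vector. There are matrices $\Gamma_u>0$, $0<u<1$, such that
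$$\sum_kw_kE_k=uI,\qquad\text{where }E_k=\min\{\Gamma_u^{-1/2}Q_k\Gamma_u^{-1/2},1\},\tag{7}$$
and
$$\int_0^1\tau(\log\Gamma_u)\,du\ge1+\sum_kw_k\tau(\log Q_k).\tag{8}$$

*Proof:* Let $\psi(t)=t$ for $t\le1$ and $\psi(t)=1+\log t$ for $t\ge1$. This function is increasing and continuously differentiable, with $t\psi'(t)=\min\{t,1\}$. Define
$$G_u(\Gamma)=\sum_kw_k\,\tau\big(\psi(\Gamma^{-1/2}Q_k\Gamma^{-1/2})\big)+u\,\tau(\log\Gamma).$$
Choose $c>0$ with $Q_k\ge cI$ for all $k$. Then $G_u(\Gamma)$ is at least the mean of $\psi(c/\gamma)+u\log\gamma$ over the eigenvalues $\gamma$ of $\Gamma$. For $0<u<1$, this expression tends to infinity as $\gamma\to0$ or $\gamma\to\infty$. So $G_u$ has a minimizer $\Gamma_u$.

For symmetric $Z$, the derivative of $G_u(\Gamma_u^{1/2}e^{-tZ}\Gamma_u^{1/2})$ at $t=0$ is $\tau(Z(\sum_kw_kE_k-uI))$. It must vanish, which proves (7).

The function $G^*(u)=\inf_\Gamma G_u(\Gamma)$ is an infimum of affine functions and is finite on $[0,1]$. It is therefore concave and continuous there. For $0<u<1$, it has the supergradient $\tau(\log\Gamma_u)$. Hence the integral in (8) equals $G^*(1)-G^*(0)$. Taking $\Gamma$ large shows that $G^*(0)=0$. Since $\psi(t)\ge1+\log t$, the value $G^*(1)$ is at least the right-hand side of (8). □

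### B. Worst-Case Gap

*Theorem 1:* For every $\epsilon>0$ and every $n\in[K]$,
$$\log h_n-1-\log\frac K{K-n+1}\ \le\ \Delta_{\rm out}(K)\ \le\ \log\log\Big(1+\frac K\epsilon\Big)-1+(1+\epsilon)\log(1+\epsilon)-\epsilon\log\epsilon .$$
Consequently, $\Delta_{\rm out}(K)=\log\log K-1+o(1)$ as $K\to\infty$.

*Proof:* The last statement follows with $\epsilon=1/\log K$ and $n=\lceil K/\log K\rceil$.

*Upper bound.* The idea is to turn the optimality condition of the weighted problem into a dual certificate for each sum capacity in the chain. Fix $w$, and let $X$ maximize $\sum_kw_k\log|T_k|$, where $T_k=I+X_1+\dots+X_k$. With $\Phi_i=\sum_{k\ge i}w_kT_k^{-1}$, optimality gives
$$\tau(\Phi_iY)\le\tau(\Phi_iX_i),\qquad Y\in\mathcal X_i.\tag{9}$$
Put $p_1=\tau(\Phi_1(I+X_1))$, and $p_i=\tau(\Phi_iX_i)$ for $i\ge2$. Then $\sum_ip_i=\sum_kw_k\tau(T_k^{-1}T_k)=1$.

Apply Lemma 1 to $Q_k=T_k^{-1}$, and let $a_i=w_1+\dots+w_{i-1}$. Since $E_k\le I$, (7) gives
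$$\Gamma_u^{-1/2}\Phi_i\Gamma_u^{-1/2}\ge\sum_{k\ge i}w_kE_k\ge(u-a_i)I.$$
So $\Gamma_u\le\Phi_i/(u-a_i)$ whenever $u>a_i$. For $a_k<u<a_{k+1}$, it follows from (9) that
$$\tau(\Gamma_uT^*_{[k]})\le Z(u):=\sum_{i:\,a_i<u}\frac{p_i}{u-a_i}.$$
Use (3) with $\Gamma=\Gamma_u$, integrate over $u$, and apply (8). The result is
$$\frac2m\sum_kw_k\big(C([k])-f_X([k])\big)\le\int_0^1\log Z(u)\,du-1.\tag{10}$$

It remains to estimate the integral. Let $\delta=\epsilon/K$. For $a_k<u<a_{k+1}$,
$$Z(u)\le\Big(1+\frac\delta{u-a_k}\Big)\sum_{i:\,a_i<u}\frac{p_i}{u-a_i+\delta}.$$
The second factor has integral at most $\log(1+1/\delta)$ over $[0,1]$. By Jensen's inequality, its logarithm has integral at most $\log\log(1+K/\epsilon)$. By concavity in $w_k$, the logarithm of the first factor has integral
$$\sum_k\int_0^{w_k}\log\Big(1+\frac\delta t\Big)dt\le K\int_0^{1/K}\log\Big(1+\frac\delta t\Big)dt=(1+\epsilon)\log(1+\epsilon)-\epsilon\log\epsilon.$$
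Together with (10), this proves the upper bound.

*Lower bound.* First, $C$ is submodular on a ranked channel. Diagonal inputs are optimal there, so the identity $\log t=\min_{\gamma>0}(\gamma t-1-\log\gamma)$ and the minimax theorem give
$$2C(A)=\min_{\gamma>0}\ \sum_x\big(\gamma(x)-1-\log\gamma(x)\big)+\sum_{i\in A}\max_xg_i(x)\gamma(x).$$
Given minimizers for $A$ and $B$, use their pointwise minimum for $A\cup B$ and their pointwise maximum for $A\cap B$. A termwise comparison gives $C(A\cup B)+C(A\cap B)\le C(A)+C(B)$. Hence the vector $R_k=C([k])-C([k-1])$ belongs to $\mathcal O$. By (1), $\operatorname{gap}(\mathcal O,\mathcal C)$ is at least the minimum of (2) over $X$.

Now give each subchannel a period $\ell\in[n]$ and an offset $o\in\{0,\dots,\ell-1\}$. Choose $m$ so that each pair $(\ell,o)$ can occur on a fraction $1/(\ell^2h_n)$ of the subchannels. On such a subchannel, user $i$ has gain $\rho^i$ if $i\equiv o\pmod\ell$, and gain zero otherwise.

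Let $x$ be a uniform subchannel. Let $k$ be independent of $x$ and uniform on $\{n,\dots,K\}$, and let $w$ be its distribution. The strongest user of $[k]$ on $x$ is $W=k-D$, where $D$ is uniform on $\{0,\dots,\ell-1\}$ given $(k,\ell)$. User $k-d$ is the strongest on a fraction
$$\sum_{\ell=d+1}^n\frac1{\ell^2h_n}\le\frac1{(d+\frac12)h_n}$$
of the subchannels. If it spreads its power evenly over these, the reverse form of (6) yields
$$\frac2m\mathbb E\big[C([k])-\beta([k])\big]\ge\log\frac{h_n}m+\mathbb E\log\Big(D+\frac12\Big)\ge\log\frac{h_n}m+\mathbb E\log\ell-1.\tag{11}$$
The last step uses $\log(d+\frac12)\ge\int_d^{d+1}\log t\,dt$.

On the other hand, $\Pr(W=i\mid x)\le\ell/(K-n+1)$. So every input that does not depend on $k$ satisfies $\mathbb E[s_W(x)/\ell]\le K/(m(K-n+1))$. By (6) and Jensen's inequality,
$$\frac2m\mathbb E\big[f_X([k])-\beta([k])\big]\le\mathbb E\log\ell+\log\Big(\frac K{m(K-n+1)}+\frac K\rho\Big).\tag{12}$$
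Subtracting (12) from (11) and letting $\rho\to\infty$ completes the proof. □

The proof shows that $K$ sum capacities determine any maximum weighted sum rate with weights in $[0,1]$ to within the stated gap. The gap is small even for large systems. For $K=1000$, the choice $\epsilon=0.05$ bounds the total loss of all users by $0.75$ nats per output dimension. Note also that, up to $o(1)$, arbitrary channel matrices are no worse than diagonal ones.

## IV. Inner Bound

### A. Channels That Defeat Short Lists

The aim is to build a ranked channel with many sets $A$ in which each member is the strongest on exactly one subchannel, while the identity of a user says little about which subchannel that is. The users are taken to be affine functions. The tangent planes of a paraboloid then form such a set, because each plane is the highest at its own point of tangency. A given plane is tangent to many translated paraboloids, at different points.

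*Lemma 2:* Let $d,r,L\ge1$ and $\ell\ge0$ be integers, and put $M=2^{d^2}$ and $\kappa=d\,8^d$. If $r\ge M\log L$ and $K\ge r(\kappa M)^\ell$, then
$$\Delta_{\rm in}(K,L)\ge\ell\log\frac M{2\kappa}-\log2.$$

*Proof:* Let $n=2^d$, $\mathbb B=[n]^d$, and $\mathbb U=[2n]^d\times[dn^2]$. Then $|\mathbb B|=M$ and $|\mathbb U|=\kappa M$. The *score* of a label $(u,c)\in\mathbb U$ at a point $x\in\mathbb B$ is $2u^Tx-c$. For $x,y\in\mathbb B$, define the label
$$\omega(x,y)=(x+y,\ \|x\|^2).$$
The score of $\omega(x',y)$ at $x$ is
$$2y^Tx+\|x\|^2-\|x-x'\|^2,\tag{13}$$
which is maximized only by $x'=x$. Also, $y\mapsto\omega(x,y)$ is injective.

The subchannels are the sequences $x=(x_0,\dots,x_\ell)\in[r]\times\mathbb B^\ell$, so $m=rM^\ell$. The users are the sequences $i=(i_0,\dots,i_\ell)\in[r]\times\mathbb U^\ell$. Any further users have zero gains. On subchannel $x$, order the users lexicographically: first by whether $i_0=x_0$, then by the score of $i_1$ at $x_1$, and so on. Break the remaining ties arbitrarily, and assign the gains $\rho,\rho^2,\dots$ from the lowest user to the highest.

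For each prefix $a=(x_0,\dots,x_j)$ with $j<\ell$, choose an independent uniform $y_a\in\mathbb B$. Define
$$W(x)=\big(x_0,\ \omega(x_1,y_{x_0}),\ \omega(x_2,y_{x_0x_1}),\ \dots\big),$$
and let $A$ be the random set of all users $W(x)$. If $x'\ne x$, then $W(x')$ is strictly weaker than $W(x)$ on $x$. This is clear if $x_0'\ne x_0$. Otherwise, it follows from (13) at the first coordinate where $x'$ and $x$ differ.

So $W$ is injective, and $W(x)$ is the strongest user of $A$ on $x$. Placing all the power of $W(x)$ on $x$ gives $C(A)\ge\beta(A)$. By (6) and Jensen's inequality,
$$\frac2m\big(C(A)-f_X(A)\big)\ge-\log\Big(\frac{Z(X)}m+\frac K\rho\Big),\qquad Z(X)=\sum_xs_{W(x)}(x).\tag{14}$$

The next step is an exponential moment bound on $Z(X)$ for a fixed input. For prefixes $a=(x_0,\dots,x_j)$ and $b=(i_0,\dots,i_j)$, let $z(a,b)\in[0,1]$ be the total power placed on subchannels extending $a$, averaged over the users extending $b$. Let $W(a)$ be the common prefix of length $j+1$ of the users $W(x)$ with $x$ extending $a$. Put
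$$Z_j=\sum_az(a,W(a)),$$
where $a$ ranges over the prefixes of length $j+1$. Then $Z_0\le r$ and $Z_\ell=Z(X)$.

Condition on the $y$'s attached to prefixes of length at most $j$. This fixes $Z_j$, and $Z_{j+1}$ is the sum of the independent variables
$$V_a=\sum_{x'\in\mathbb B}z\big(ax',\,W(a)\,\omega(x',y_a)\big)\in[0,M].$$
By the injectivity of $\omega(x',\cdot)$,
$$\mathbb EV_a\le\frac1M\sum_{x'\in\mathbb B}\sum_{i'\in\mathbb U}z(ax',W(a)i')=\kappa\,z(a,W(a)).$$
For $0\le\theta\le1/M$, the bound $e^{\theta V_a}\le1+2\theta V_a$ now gives $\mathbb Ee^{\theta Z_{j+1}}\le\mathbb Ee^{2\kappa\theta Z_j}$. Starting from $\theta=1/(M(2\kappa)^\ell)$ and iterating yields $\mathbb Ee^{\theta Z(X)}\le e^{r/M}$.

For a list of at most $L$ inputs, there is therefore a choice of the $y$'s with $\sum_{X\in\mathcal L}e^{\theta Z(X)}\le Le^{r/M}$. For this choice, every $X\in\mathcal L$ satisfies
$$Z(X)\le(2\kappa)^\ell(M\log L+r)\le2m(2\kappa/M)^\ell.$$
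Since $Z$ is linear, the same bound holds on $\operatorname{conv}\mathcal L$. Take $\mu$ in (1) to be the indicator of $A$, use (14), and let $\rho\to\infty$. □

### B. Gap Versus List Size

The channels of Lemma 2 are essentially the worst ones.

*Theorem 2:* As $K\to\infty$, uniformly for $2\le L\le2^K$,
$$\log\frac K{\log L}-O\big((\log K)^{2/3}\big)\le\Delta_{\rm in}(K,L)\le\log\frac K{\log L}+3\log\log K+O(1).$$
The upper bound is attained by time-sharing alone, without interpolation.

*Proof:* *Lower bound.* Take $d=\lceil(\log K)^{1/3}\rceil$ and $r=\lceil M\log L\rceil\le2M\log L$. If $r>K$, then $\log(K/\log L)=O(d^2)$, and there is nothing to prove. Otherwise, let $\ell$ be the largest integer with $r(\kappa M)^\ell\le K$. Then $\ell=O(d)$ and $\log\kappa=O(d)$, so
$$\ell\log\frac M{2\kappa}=\ell\log(\kappa M)-\ell\log(2\kappa^2)\ge\log\frac K{\log L}-O(d^2).$$
Lemma 2 gives the claim.

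*Upper bound.* Each input on the list is obtained by optimizing a small set of users jointly and letting the other users water-fill against them. Let $\nu=\lfloor\log L/\log(2K^2)\rfloor<K$. A *fingerprint* is a set $F$ of users together with an entry time $e_j\in[2K]$ for each $j\in F$. For each fingerprint, fix a maximizer $(X_j^F)_{j\in F}$ of
$$\sum_{t=1}^{2K}\tau(\log T_t^F),\qquad T_t^F=I+\sum_{j\in F:\ e_j\le t}X_j^F.\tag{15}$$

Extend this maximizer to an input $X$ as follows. Let $J=1+\lceil\log_2K\rceil$. For $i\notin F$ and $0\le q<J$, let $N_{iq}$ be the first matrix in the sequence $T_1^F\le T_2^F\le\cdots$ with $\lambda_i(N_{iq})\le2^{-q}$. Set
$$X_i=\frac1J\sum_q\hat X_i(N_{iq}),$$
omitting the terms for which no such matrix exists. The list $\mathcal L$ consists of these inputs for all fingerprints of size $\nu$. It has at most $(2K^2)^\nu\le L$ members.

Given $t$, take the largest $q<J$ with $\lambda_i(T_t^F)\le2^{-q}$. Then $T_t^F+X_i\ge(N_{iq}+\hat X_i(N_{iq}))/J$, and (4) gives
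$$\tau\big((T_t^F+X_i)^{-1}Y\big)\le J2^{-q}\le J\big(2\lambda_i(T_t^F)+1/K\big),\qquad Y\in\mathcal X_i.\tag{16}$$

Now fix an ordering and a vector $w$ as in (2). Form a chain $A_1\subseteq\dots\subseteq A_{2K}=[K]$ in which $[k]$ occurs at least $\lceil Kw_k\rceil$ times. Let $e_i$ be the first $t$ with $i\in A_t$. These entry times turn every set $F$ into a fingerprint. For $j\in F$, put
$$p_j^F=\sum_{t\ge e_j}\tau\big((T_t^F)^{-1}X_j^F\big),\qquad\text{so that}\quad\sum_{j\in F}p_j^F\le2K.$$
Optimality in (15) gives $\sum_{t\ge e_j}\tau((T_t^F)^{-1}Y)\le p_j^F$ for $Y\in\mathcal X_j$. The terms are nonincreasing in $t$, so
$$\tau\big((T_t^F)^{-1}Y\big)\le\frac{p_j^F}{t-e_j+1},\qquad t\ge e_j.\tag{17}$$

The key step is the corresponding estimate for a user $i\notin F$:
$$\lambda_i(T_t^F)\le\frac{3\,p_i^{F\cup\{i\}}}{t-e_i+1},\qquad t\ge e_i.\tag{18}$$
It rests on the scalar inequality
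$$\frac y{b+y}\le y+2v+\Big[\frac{1-v}b-1\Big]+[b+v-1],\qquad b>0,\ y\ge0,\ 0\le v\le1.\tag{19}$$
The right-hand side is affine in $v$, and it exceeds $1$ at $v=1$. At $v=0$, the inequality reads $y(1-b-y)/(b+y)\le(1-b)^2/b$, which holds because $y(1-b-y)\le(1-b)^2/4$.

To prove (18), let $B=F\cup\{i\}$ and $Y\in\mathcal X_i$. Set $(Y_t,V_t)=(Y,X_i^B)$ for $t\ge e_i$, and $(Y_t,V_t)=(0,0)$ otherwise. For each $t$, a congruence makes $T_t^B=I$ and $T_t^F$ diagonal, and then $0\le V_t\le I$. So (5) and (19) give
$$\begin{aligned}\tau\big((T_t^F+Y_t)^{-1}Y_t\big)\le{}&\tau\big((T_t^B)^{-1}(Y_t+2V_t)\big)\\&+\big[\tau\big((T_t^F)^{-1}(T_t^B-V_t)\big)-1\big]+\big[\tau\big((T_t^B)^{-1}(T_t^F+V_t)\big)-1\big].\end{aligned}$$
Sum over $t$. The first brackets add up to the derivative of (15) at its maximizer in the direction of $(X_j^B)_{j\in F}$. The second brackets add up to the derivative of the objective for $B$ at its maximizer in the direction of $((X_j^F)_{j\in F},X_i^B)$. Both derivatives are nonpositive. The remaining terms add up to at most $3p_i^B$, again by optimality. Thus,
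$$\sum_{t'\ge e_i}\tau\big((T_{t'}^F+Y)^{-1}Y\big)\le3p_i^B.$$
With $Y=\hat X_i(T_t^F)$, each term with $t'\le t$ is at least $\lambda_i(T_t^F)$. This proves (18).

Next, choose $F$. Since
$$\sum_{|F|=\nu}\ \sum_{i\notin F}p_i^{F\cup\{i\}}=\sum_{|B|=\nu+1}\ \sum_{i\in B}p_i^B\le2K\binom K{\nu+1},$$
some $F$ of size $\nu$ has $\sum_{i\notin F}p_i^{F\cup\{i\}}\le2K^2/(\nu+1)$. Let $X\in\mathcal L$ be its input, and put $T_A=I+\sum_{i\in A}X_i$.

Expand $T^*_{A_t}$ into the noise and the individual users. The noise contributes at most $1$ to $\tau(T_{A_t}^{-1}T_{A_t}^*)$. The users in $F$ are bounded by (17), and the others by (16) and (18). Therefore,
$$\sum_kw_k\tau\big(T_{[k]}^{-1}T_{[k]}^*\big)\le\frac1K\sum_t\tau\big(T_{A_t}^{-1}T_{A_t}^*\big)\le2+2h_{2K}+2J+\frac{12Jh_{2K}K}{\nu+1}\le\frac{18Jh_{2K}K}{\nu+1}.$$
By (3) and Jensen's inequality, (2) is at most $m/2$ times the logarithm of the last expression. Since $\nu+1\ge\log L/\log(2K^2)$, the upper bound follows. □

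In particular, a gap of $o(\log K)$ per output dimension on every channel requires $\exp(K^{1-o(1)})$ inputs. This is so no matter how the inputs are computed.

## V. A Single Input Distribution

The case $L=1$ has an operational meaning of its own. If every user must fix its covariance matrix before the set $A$ of active users is known, the loss in sum rate is $C(A)-f_X(A)$. By (1) and (2),
$$\operatorname{gap}(\mathcal C,\mathcal P(X))=\max_A\big(C(A)-f_X(A)\big).\tag{20}$$

*Theorem 3:* Write $\Delta_{\rm in}(K,1)=\log K-d_K$. Then $d_K\ge0$ for all $K$. As $K\to\infty$,
$$d_K=O(\sqrt{\log K})\qquad\text{and}\qquad d_K\to\infty.$$

*Proof:* Take $X_i=\hat X_i(I)$. By (4), $\tau((I+X_i)^{-1}(I+Y))\le1$ for $Y\in\mathcal X_i$. Summing over a nonempty $A$ gives $\tau((I+\sum_{i\in A}X_i)^{-1}T_A^*)\le|A|$. So $d_K\ge0$ by (3).

Next, apply Lemma 2 with $L=r=\ell=1$ and the largest $d$ such that $2^{d^2+4d}\le K$. Since $\kappa\le2^{4d}$, it gives $\Delta_{\rm in}(K,1)\ge(d^2-4d-2)\log2=\log K-O(\sqrt{\log K})$.

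It remains to show that $d_K\to\infty$. Fix $0<\eta\le1/8$. The loss in (20) is convex in $X$. By the minimax theorem, it suffices to find, for each distribution on subsets, an input with small expected loss. By continuity, the distribution may be taken to be uniform on a finite multiset $\Omega$, which can be made arbitrarily large by repetition. The idea is to divide the users into classes, and to let each class water-fill against a level of interference that is almost always present.

*1) Partition.* The bipartite regularity lemma [16], [17] is used in the following form. For every $\epsilon>0$, there is a $k_0$ such that the rows and the columns of any 0–1 matrix with sufficiently many of both can each be split into at most $k_0$ classes, with all but a fraction $\epsilon$ of the entries in regular blocks. A block $V\times U$ is *regular* if the matrix $B$ obtained by subtracting its mean sums to at most $\epsilon|U||V|$ in absolute value over every submatrix.

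Apply this, with $\epsilon=\eta^{12}/4$, to the matrix with entries $1\{i\in A\}$, where $A\in\Omega$ and $i\in[K]$. In a regular block, $|a^TBb|\le4\epsilon|U||V|$ whenever $a$ and $b$ have entries in $[-1,1]$. Hence the operator norm satisfies
$$\|B\|^4\le\operatorname{tr}\big[(B^TB)^2\big]=\sum_{A',i'}B_{A'i'}\sum_{A,i}B_{Ai'}B_{Ai}B_{A'i}\le\eta^{12}|U|^2|V|^2.\tag{21}$$
Call a block *good* if it is regular, its mean is at least $\eta$, and $|U|\ge\eta K/k_0$. At most $3\eta K|\Omega|$ ones lie outside the good blocks. Assume from now on that $K\ge4k_0^2/\eta^4$.

*2) Input.* Let $Q_i=I/K+\hat X_i(I/K)$. By (4),
$$\tau(Q_i^{-1}Y)\le1,\qquad Y\in\mathcal X_i.\tag{22}$$
For each class $U$ of users, apply Lemma 1 to $(Q_i)_{i\in U}$ with equal weights and $u=\eta$. This gives $N_U>0$ such that the matrices $E_i=\min\{N_U^{-1/2}Q_iN_U^{-1/2},1\}$ have mean $\eta I$ over $U$. Define
$$X_i=\tfrac12\big(\hat X_i(I/K)+\hat X_i(N_U)\big)\quad(i\in U),\qquad T_A=I+2\sum_{i\in A}X_i.$$
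Then $\frac2mf_X(A)\ge\tau(\log T_A)-\log2$ and $T_A\ge\sum_{i\in A}Q_i$.

For $y\ge0$ and $q>0$, the two cases $q\le\sqrt\eta$ and $q>\sqrt\eta$ show that
$$\frac y{1+y}\le\sqrt\eta\,\frac yq+\frac{\min\{q,1\}}{\sqrt\eta}.$$
After a congruence that makes $N_U=I$ and $Q_i$ diagonal, (5) and (22) give $\lambda_i(N_U)\le\sqrt\eta+\tau(E_i)/\sqrt\eta$. Thus,
$$\sum_{i\in U}\lambda_i(N_U)\le2\sqrt\eta\,|U|.\tag{23}$$

*3) Interference in a good block.* Let $V\times U$ be good, with mean $\sigma$, and let $\mathbb E_V$ denote the average over $A\in V$. Put $\alpha=\sigma\eta\ge\eta^2$ and $\bar E_A=|U|^{-1}\sum_{i\in A\cap U}E_i$. Then
$$\bar E_A-\alpha I=\frac1{|U|}\sum_{i\in U}B_{Ai}E_i.$$
For any vector $v$, (21) gives
$$\mathbb E_V\|(\bar E_A-\alpha I)v\|^2\le\frac{\|B\|^2}{|V||U|^2}\sum_{i\in U}\|E_iv\|^2\le\eta^6\|v\|^2.$$
That is, $\mathbb E_V(\bar E_A-\alpha I)^2\le\eta^6I$.

Let $c=|U|/k_0\ge\eta K/k_0^2$. For $t\ge0$, the two cases $t\ge\alpha/2$ and $t<\alpha/2$ show that $1/(1+ct)\le2/(c\alpha)+4(t-\alpha)^2/\alpha^2$. Hence,
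$$\mathbb E_V(I+c\bar E_A)^{-1}\le\Big(\frac{2k_0^2}{\eta^3K}+4\eta^2\Big)I\le\eta I.$$
Since $T_A\ge|U|\,N_U^{1/2}\bar E_AN_U^{1/2}$, it follows that
$$\mathcal H(k_0N_U)\ge k_0N_U/\eta,\qquad\text{where }\mathcal H(\Theta)=\big[\mathbb E_V(T_A+\Theta)^{-1}\big]^{-1}.\tag{24}$$

*4) Combining the classes.* Adding up the errors of the separate classes would cost a factor $k_0$, which is too much. Instead, note that $\mathcal H$ is concave in the semidefinite order [18], because
$$v^T\mathcal H(\Theta)v=\min\big\{\mathbb E_V\,v_A^T(T_A+\Theta)v_A:\ \mathbb E_Vv_A=v\big\}.$$
Let $\Psi_V$ be the average of $k_0N_U$ over the classes $U$ for which $V\times U$ is good, and let $\Psi_V=0$ if there are none. There are at most $k_0$ classes, so $\Psi_V\ge N_U$ for each of them. Concavity and (24) give $\mathcal H(\Psi_V)\ge\Psi_V/\eta$. Therefore,
$$\mathbb E_V\,\tau\big((T_A+\Psi_V)^{-1}\Psi_V\big)\le\eta.\tag{25}$$

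*5) Dual certificate.* For $A\in V$, set
$$\Gamma_A=(T_A+\Psi_V)^{-1}+\sqrt\eta\,T_A^{-1}.$$
Let $i\in A\cap U$ and $Y\in\mathcal X_i$. By (22), both $\tau(T_A^{-1}Y)$ and $\tau((T_A+\Psi_V)^{-1}Y)$ are at most $1$. If $V\times U$ is good, then $T_A+\Psi_V\ge N_U+\hat X_i(N_U)$, so the second trace is at most $\lambda_i(N_U)$. Averaging over $\Omega$ and using (23) gives
$$\mathbb E\,\tau(\Gamma_AT_A^*)\le(1+2\sqrt\eta K+3\eta K)+\sqrt\eta\,(1+K)\le8\sqrt\eta\,K.$$

The eigenvalues of $\Gamma_AT_A$ are $1-t+\sqrt\eta$, where $t\in[0,1]$ ranges over the eigenvalues of $(T_A+\Psi_V)^{-1}\Psi_V$. By concavity, $\log(1-t+\sqrt\eta)\ge t\log\sqrt\eta$. So (25) implies
$$\mathbb E\big[\tau(\log\Gamma_A)+\tau(\log T_A)\big]\ge\eta\log\sqrt\eta.$$
Substituting the last two estimates into (3) and using Jensen's inequality gives
$$\frac2m\mathbb E\big[C(A)-f_X(A)\big]\le\log K+\log16+(1-\eta)\log\sqrt\eta.$$
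This holds for every channel once $K$ exceeds a threshold that depends only on $\eta$. Since $\eta$ can be arbitrarily small, $d_K\to\infty$. □

The worst-case gap for a single input is therefore not of the form $\frac m2(\log K-O(1))$, although $\frac m2\log K$ is its leading term. The divergence of $d_K$ obtained from this proof is extremely slow, so it describes the structure of the problem rather than a practical gain.

## VI. Conclusion

This correspondence measures how far the capacity region of a Gaussian vector multiple-access channel can be from the bounds that sum-capacity computations provide. The outer bound is always within $\frac m2(\log\log K-1+o(1))$ nats of the region, and both terms are sharp when the dimensions and gains are unrestricted. In the same setting, the best inner bound built from $L\le2^K$ inputs, $L\ge2$, has a worst-case gap of $\frac m2(\log(K/\log L)+O((\log K)^{2/3}))$. Thus, the description of the scalar region by subset constraints nearly survives the passage to vector inputs, while its achievability by a few input distributions does not.

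The lower-order terms for the inner bound are not determined here. For a single input, the estimates of $d_K$ from the regularity lemma and from the Behrend-type construction are far apart, as they are in the Ruzsa–Szemerédi problem. It is not known whether the additional structure of the channel problem allows them to be brought together.

## References

[1] W. Yu, W. Rhee, S. Boyd, and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inform. Theory*, vol. 50, pp. 145–152, Jan. 2004.

[2] R. S. Cheng and S. Verdú, "Gaussian multiaccess channels with ISI: Capacity region and multiuser water-filling," *IEEE Trans. Inform. Theory*, vol. 39, pp. 773–785, May 1993.

[3] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels—Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inform. Theory*, vol. 44, pp. 2796–2815, Nov. 1998.

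[4] D. Calabuig, R. H. Gohary, and H. Yanikomeroglu, "Optimum transmission through the multiple-antenna Gaussian multiple access channel," arXiv:1511.05012, 2015.

[5] M. Umer, M. A. Mohsin, A. Bilal, and J. M. Cioffi, "Canonical optimization for MIMO MAC design," arXiv:2605.03214, 2026.

[6] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo, "Iteration complexity analysis of block coordinate descent methods," arXiv:1310.6957, 2013.

[7] T. Philosof and R. Zamir, "The cost of uncorrelation and noncooperation in MIMO channels," *IEEE Trans. Inform. Theory*, vol. 53, Nov. 2007.

[8] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, pp. 51–67, 1976.

[9] L. M. Ausubel and P. R. Milgrom, "Ascending auctions with package bidding," *Frontiers Theor. Econ.*, vol. 1, 2002.

[10] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, pp. 167–172, 1982.

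[11] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, pp. 569–590, 2001.

[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, pp. 331–332, 1946.

[13] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," in *Combinatorics (Keszthely, 1976)*, Colloq. Math. Soc. János Bolyai, vol. 18, 1978, pp. 939–945.

[14] A. Goel, M. Kapralov, and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2012.

[15] S. Behnezhad and A. Ghafari, "Fully dynamic matching and ordered Ruzsa–Szemerédi graphs," in *Proc. IEEE Symp. Foundations of Computer Science*, 2024.

[16] E. Szemerédi, "Regular partitions of graphs," in *Problèmes Combinatoires et Théorie des Graphes*. Paris, France: CNRS, 1978, pp. 399–401.

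[17] T. Tao, "Szemerédi's regularity lemma revisited," *Contrib. Discrete Math.*, vol. 1, pp. 8–28, 2006.

[18] W. N. Anderson, Jr. and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, pp. 576–594, 1969.
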